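# How much margin survives private adversarial training

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classifier gradient descent returns when adversarial training and differential privacy are used together. We answer this for logistic regression with $\ell_2$ attacks in high dimension, at a fixed privacy level and without a generative model for the data. On data with margin $\gamma$ larger than the adversarial budget $c$, we give a closed form for the last iterate. As training is prolonged, its margin falls from $\gamma$ to $c$ along a curve that depends on the data only through $\gamma$. The fall occurs at an explicit number of steps and, for $c>0$, leaves clean predictions asymptotically unchanged. We then turn to budgets larger than the margin, where the noise acts as a logarithmic barrier and long training selects a specific soft-margin classifier. Both results have non-asymptotic error bounds.

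## 1 The margin of private adversarial training on a linearly separable problem

We use the setting of Hayes, Balle and Kumar (2022). There are $n$ examples with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$, and we write $z_i=y_ix_i$. For an $\ell_2$ budget $c\in[0,1]$, the adversarial logistic loss is

$$L_a(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-m_i(\theta)}\big),\qquad m_i(\theta)=z_i^T\theta-c\|\theta\|.$$

Let $\hat\theta=\theta/\|\theta\|$, with $\hat 0=0$. Gradient descent with learning rate $\eta$, clipping norm $k\in(0,\infty]$ and independent noise $b^t\sim\mathcal N(0,\sigma^2I_d)$ starts at $\theta^0=0$ and iterates

$$\theta^{t+1}=\theta^t+\frac\eta n\sum_{i=1}^n w_i^t\,(z_i-c\hat\theta^t)-\eta b^t,\qquad w_i^t=\min\Big\{\frac1{1+e^{m_i(\theta^t)}},\ \frac{k}{\|z_i-c\hat\theta^t\|}\Big\}.\tag{1}$$

With $\bar k=\min(k,1+c)$, a run of $T$ steps satisfies $\mu$-Gaussian differential privacy for $\mu=2\bar k\sqrt T/(n\sigma)$ (Dong et al., 2022). We set

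$$K=\frac{n\mu}{\sqrt d},\qquad R=\eta\sigma\sqrt{dT}=\frac{2\bar k\eta T}{K}.$$

Here $R$ is the typical norm of the accumulated noise.

Hayes et al. bound the loss of these iterates, and in their bound $c$ and $\sigma$ barely interact. We ask about the classifier instead. *Up to what radius $M(\theta^T)=\min_i z_i^T\hat\theta^T$ is it robust, and how does this depend on the radius it was trained for?* Without noise, the direction converges to the max-margin direction for every budget below the margin (Li et al., 2019), so $c$ makes no difference in the limit. With noise, $c$ determines the limit.

For $p\in(0,1]$, let $\bar z_p$ be the shortest vector of the form $\sum_iq_iz_i$ with $\sum_i q_i=1$ and $0\le q_i\le 1/(pn)$. Put $\gamma_p=\|\bar z_p\|$ and $\gamma=\gamma_{1/n}$. If $\gamma>0$, then $\gamma$ is the margin and $u=\bar z_{1/n}/\gamma$ is the max-margin direction. The gap $\gamma_p-\gamma$ is small when the margin is nearly determined by a fraction $p$ of the data, rather than by a few outliers. Throughout, $\iota=\sqrt{\log(2nT)/d}$.

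**Theorem 1.** *Let $0\le c<\gamma$ and $T\ge3$. Let $\phi\ge1$ be the unique solution of*

$$\gamma^2(\phi^2-1)-2c^2\log\phi=\Big(\frac{(\gamma^2-c^2)R}{\log T}\Big)^2,\tag{2}$$

*and put*

$$a=\frac{\gamma+c\phi}{\gamma^2-c^2}\log T,\qquad \rho=\sqrt{\frac{\phi^2-1}{\gamma^2-c^2}}\,\log T,\qquad \chi=\frac{\gamma+c\phi}{c+\gamma\phi}.$$

*For $S=R+\log T$ and any $p\in(0,1]$, let*

$$\varepsilon=\frac{\log(2S/p)}{S}+(\gamma_p-\gamma)+\Big(\frac{R}{pT}\Big)^2+\iota+\frac1{\sqrt T}.$$

*There is a constant $C$, depending only on $\eta$, $k$ and a lower bound on $\gamma-c$, with the following property. If $\varepsilon\le1/C$, then $\theta^T$ can be coupled with $\omega\sim\mathcal N(0,I_d/d)$ so that*

$$\mathbb E\|\theta^T-au-\rho\,\omega\|^2\le C\varepsilon S^2.\tag{3}$$

*Moreover, for every fixed $z$ with $\|z\|\le1$,*

$$\mathbb E\big(M(\theta^T)-\chi\gamma\big)^2\le C\varepsilon,\qquad \mathbb E\big(z^T\hat\theta^T-\chi\, z^Tu\big)^2\le C\varepsilon.\tag{4}$$

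The proof is in Appendix B. Table 1 specializes the result to the four optimization settings.

**Table 1.** Leading-order norm and margin of the last iterate, with $\lambda=R/\log T$.

| Robust | Private | $\lVert\theta^T\rVert/\log T$ | Margin | Margin after long training |
|:-:|:-:|:-:|:-:|:-:|
| ✗ | ✗ | $1/\gamma$ | $\gamma$ | $\gamma$ |
| ✗ | ✓ | $\sqrt{\gamma^{-2}+\lambda^2}$ | $\gamma/\sqrt{1+\gamma^2\lambda^2}$ | $0$ |
| ✓ | ✗ | $1/(\gamma-c)$ | $\gamma$ | $\gamma$ |
| ✓ | ✓ | $\dfrac{c+\gamma\phi}{\gamma^2-c^2}$ | $\gamma\,\dfrac{\gamma+c\phi}{c+\gamma\phi}$ | $c$ |

**The margin collapses at an explicit time.** Consider a sequence of problems with $\eta$, $k$, $c$ fixed and $\gamma-c$ bounded below. Suppose that $T\to\infty$, $K\to\infty$ and $\log(nT)=o(d)$, and that $\limsup(\gamma_p-\gamma)\to0$ as $p\to0$. Letting $p\to0$ slowly gives $\varepsilon\to0$. The privacy parameter $\mu$ may stay constant, and $n$ may be much smaller than $d$. Define

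$$T^*=\frac{K\log K}{2\bar k\eta}.$$

If $T/T^*\to\lambda\in[0,\infty]$, then also $R/\log T\to\lambda$. So the margin is $\gamma-o(1)$ in probability for $T\ll T^*$, and $c+o(1)$ for $T\gg T^*$. Equation (2) describes everything in between. After long private training, the model has the robustness it was trained for and no more.

The condition on $\gamma_p$ is mild. Suppose the $z_i$ are i.i.d., their first coordinate has a fixed law with essential infimum $\gamma_0>c$, and the other coordinates are centered given the first. Then $\gamma\ge\gamma_0$. Averaging the examples whose first coordinate is at most $\gamma_0+\Delta$ gives $\gamma_p\le\gamma_0+\Delta+o(1)$ in probability, for small fixed $p$ and $n\to\infty$.

**Privacy rescales the robustness curve.** For any test distribution on the unit ball, let $\mathrm{Acc}_\theta(r)=\Pr(z^T\hat\theta>r)$ be the robust accuracy at radius $r$. By (4) and Chebyshev's inequality, for every $\Delta>0$,

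$$\mathrm{Acc}_u\Big(\frac{r+\Delta}\chi\Big)-\frac{C\varepsilon}{\Delta^2}\ \le\ \mathbb E\,\mathrm{Acc}_{\theta^T}(r)\ \le\ \mathrm{Acc}_u\Big(\frac{r-\Delta}\chi\Big)+\frac{C\varepsilon}{\Delta^2}.$$

Hayes et al. observed in experiments that private robustness curves look like displaced copies of non-private ones. In the linear model, the displacement is a compression of the radius axis by the factor $\chi$.

**Clean accuracy does not reveal the collapse.** We always have $\chi\ge c/\gamma$. For fixed $c>0$, the private model therefore agrees with the max-margin classifier, with probability tending to one, on every test point at a fixed distance from the boundary of the latter. This holds on both sides of $T^*$.

## 2 The role of the adversarial budget, clipping and noise

We now explain the form of (2), and then remove the assumption $c<\gamma$.

**Role of noise.** In high dimension, the accumulated noise is almost orthogonal to each example. It affects the loss only through the term $c\|\theta\|$. When $c=0$, the noise simply adds to the norm, which gives the second row of Table 1. When $c>0$, it lowers every $m_i$, and the gradient responds by holding the smallest $m_i$ near $\log T$. Equation (2) is the integral of this response.

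**Role of the adversarial budget.** Hayes et al. identify a curvature proportional to $c/\|\theta\|$ in the directions orthogonal to $\theta$, and associate it with worse generalization. In Theorem 1 this curvature is what removes noise. The surviving fraction $\rho^2/R^2$ of the noise energy goes from $1$ for short runs to $1-c^2/\gamma^2$ for long ones. With $\lambda=R/\log T$, the predicted margin is

$$\chi\gamma=\gamma\Big(1-\tfrac12(\gamma-c)^2\lambda^2+O(\lambda^4)\Big)\quad(\lambda\to0),\qquad \chi\gamma=c+\frac{1+o(1)}{\lambda}\quad(\lambda\to\infty).$$

For example, take $\gamma=0.5$ and $\lambda=1,4,16$. The formula gives $0.45,\ 0.22,\ 0.06$ for $c=0$, and $0.49,\ 0.41,\ 0.31$ for $c=0.25$.

**Role of clipping.** At a given noise level, $k$ affects only the constant $C$ in Theorem 1. At a given privacy level, it changes the noise, and so it rescales $T^*$.

**Budgets above the margin.** Now let $c>\gamma$, which includes non-separable data. Equivalently,

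$$\psi:=\min_{\|\theta\|\le1}\frac1n\sum_i(c-z_i^T\theta)_+>0.$$

The relevant noise scale becomes

$$\tau=\eta d\sigma^2=\frac{4\bar k^2\eta T}{K^2}.$$

For $\tau>0$, let $(v,\rho)\in\mathbb R^d\times(0,\infty)$ be the unique minimizer of

$$J(v,\rho)=\frac1n\sum_i\log\Big(1+e^{-z_i^Tv+c\sqrt{\|v\|^2+\rho^2}}\Big)-\frac\tau2\log\rho,\tag{5}$$

and put $N=\sqrt{\|v\|^2+\rho^2}$.

**Theorem 2.** *Let $c>\gamma$ and $k\ge1+c$. Then $\tau/2\le N\le(\tau/2+\log2)/\psi$. Suppose that*

$$\varepsilon':=\frac N{\eta T}+\Big(1+\frac1N\Big)\Big(\iota+\frac\eta N\Big)\le1.$$

*Then the iterates can be coupled with vectors $\omega^t\sim\mathcal N(0,I_d/d)$ so that, with $C$ depending only on $\psi$,*

$$\frac1T\sum_{t<T}\mathbb E\Big\|\hat\theta^t-\frac{v+\rho\,\omega^t}N\Big\|^2\le C\varepsilon',\qquad \Big|\frac1T\sum_{t<T}\mathbb E L_a(\theta^t)-\frac\tau2\Big|\le C(1+N\varepsilon').$$

*For fixed data and $\tau\to\infty$, we have $v/N\to\bar z_{p^\star}/c$, where*

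$$p^\star=\arg\max_{p\in(0,1]}\ p^2\,(c^2-\gamma_p^2).\tag{6}$$

The proof is in Appendix C. For $\tau\ge1$ we have $\varepsilon'\le C(K^{-2}+\iota+\eta/\tau)$, so this too is a statement at a fixed privacy level.

**What long training selects.** The barrier in (5) takes over when $\tau\gg1$, that is, when $\eta T\gg K^2$. The part of the classifier that does not come from noise then points along $\bar z_{p^\star}$. This is the $\nu$-SVM direction with $\nu=p^\star$ (Crisp and Burges, 1999). Up to ties, $p^\star$ is the fraction of examples on which the limiting direction is not robust at radius $c$. The average adversarial loss is asymptotic to $\eta d\sigma^2/2$, half of the additive term that Hayes et al. obtain in their bound for separable data.

**Overshooting the budget also costs margin.** On separable data with $c>\gamma$, the limiting margin is

$$\min_i z_i^T\bar z_{p^\star}/c\ \le\ \gamma\,\gamma_{p^\star}/c\ <\ \gamma.$$

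If $\gamma_1=\gamma$, then $p^\star=1$ and this margin equals $\gamma^2/c$. On such data, the long-run margin is $\min(c,\gamma^2/c)$ for $c\ne\gamma$.

## 3 Discussion

Without noise, Soudry et al. (2018) and Ji and Telgarsky (2018) proved convergence to the max-margin direction. Li et al. (2019) extended this to adversarial training, and Feng and Paudice (2026) treated arbitrary constant step sizes. Theorem 1 determines how much privacy noise this behavior tolerates and what replaces it.

Song et al. (2021) showed that private gradient descent on generalized linear models has dimension-independent risk, while Ghazi et al. (2021) showed that robust and private learning of halfspaces needs a sample size that grows with $d$. Xu and Chen (2026) attribute the reduced robustness of private two-layer networks in part to the growth of the parameter norm. That mechanism is also the one at work here. Our contribution is to compute its effect exactly, including the response of adversarial training.

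Sharp descriptions of private training are available for other problems. Dwork et al. (2024) treat regression with $n$ proportional to $d$, Bombari et al. (2025) treat linear regression, and Sander et al. (2024) treat least squares and diagonal networks. We know of no earlier characterization of the classifier produced by (1) with both $c>0$ and $\sigma>0$.

Robust overfitting was documented without privacy by Rice et al. (2020). Bu and Zhang (2023) report private models whose robust accuracy falls sharply with the learning rate while clean accuracy rises. This agrees qualitatively with our results, but their setting is different and does not test them.

Our proofs borrow two ideas. The comparison point proportional to $(\log t)u$ comes from Ji and Telgarsky (2018). The comparison of two paths driven by the same noise, using convexity, is standard for reflected diffusions (Tanaka, 1979).

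The results cover binary, full-batch training with $\ell_2$ attacks and $c\neq\gamma$. Near $T^*$, the error bound in Theorem 1 decays only like a power of $\log T$, up to a $\log\log T$ factor. Theorem 2 concerns a typical iterate rather than the last one, and it assumes that clipping is inactive.

## A Two estimates used in both proofs

We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The constant $C$ may change from line to line. At an iterate $\theta$, put

$$\alpha_i=\frac{\eta w_i}n,\qquad \alpha=\sum_i\alpha_i\le\eta,\qquad F=\sum_i\alpha_i(z_i-c\hat\theta).$$

Thus $F$ is the drift in (1), and $\|F\|\le2\alpha$.

**Comparing drifts.** Take any $Z,v\in\mathbb R^d$, any $N>0$, and weights $\alpha_i^*\ge0$ with sum $\alpha^*$. Put

$$P=\sum_i\alpha_i^*\Big(z_i-\frac{cZ}N\Big),\qquad m_i^*=z_i^Tv-cN,\qquad Q=\big|\|Z\|-N\big|+\max_i|z_i^T(Z-v)|.$$

We claim that

$$\langle F-P,\theta-Z\rangle\le\sum_i(\alpha_i-\alpha_i^*)\big(m_i(\theta)-m_i^*\big)-c\alpha\big(\|Z\|-\hat\theta^TZ\big)+(\alpha+\alpha^*)Q+\alpha^*\frac QN\|\theta-Z\|.\tag{7}$$

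Indeed,

$$\langle z_i-c\hat\theta,\theta-Z\rangle=m_i(\theta)-m_i(Z)-c\big(\|Z\|-\hat\theta^TZ\big),$$

$$\langle z_i-c\hat Z,\theta-Z\rangle\ge m_i(\theta)-m_i(Z).$$

Also $\|\hat Z-Z/N\|\le Q/N$ and $|m_i(Z)-m_i^*|\le Q$. Taking weighted sums gives (7). The second term on its right-hand side is never positive.

**Gaussian fluctuations.** Let $Z=v+r\omega$ with $\omega\sim\mathcal N(0,I_d/d)$, and take $N^2=\|v\|^2+r^2$ in the definition of $Q$. Then for every random variable $Y\ge0$, however correlated with $Z$,

$$\|Q\|_{L^2}\le Cr\iota,\qquad \mathbb E[YQ]\le Cr\iota\big(\mathbb EY+\|Y\|_{L^2}/T\big).\tag{8}$$

We use that an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and deviates from its mean by more than $Ly$ with probability at most $2e^{-y^2/2}$ (Boucheron et al., 2013). Both $\|Z\|$ and $z_i^T(Z-v)$ are such functions with $L=r/\sqrt d$. Since $\mathbb E\|Z\|^2=N^2$, the variance bound gives $|\mathbb E\|Z\|-N|\le r/\sqrt d$. Hence

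$$\Pr\big(Q>(1+2y)r/\sqrt d\big)\le2(n+1)e^{-y^2/2}.$$

Splitting at $y^2=2\log(2(n+1)T^2)$ gives $Q\le Cr\iota+Q'$ with $\|Q'\|_{L^2}\le Cr\iota/T$. Cauchy–Schwarz then proves (8).

## B The last iterate on a linearly separable problem

We prove Theorem 1. Put

$$\Gamma=\gamma-c,\qquad D=\gamma^2-c^2\ge\Gamma^2,\qquad h=\log T,\qquad \kappa=\tfrac12\min(1,k),\qquad B=2\log(2S/p).$$

We will use $B\le2\varepsilon S$ and $\varepsilon S\ge1/2$. The weights in (1) satisfy

$$\kappa\min(1,e^{-m_i})\le w_i\le\min(1,e^{-m_i}).\tag{9}$$

**The curve.** For $s\ge0$, let $\phi(s)\ge1$ solve (2) with $R^2$ replaced by $s$. The left side of (2) increases from $0$ to $\infty$ on $[1,\infty)$, so the solution is unique. Define $a(s)$ and $\rho(s)$ as in the theorem, and set

$$N(s)=\frac{h(c+\gamma\phi)}D,\qquad \nu_0(s)=\frac c{2h(\gamma\phi-c)}.$$

Differentiating (2) gives $\phi'=D^2\phi/\big(2h^2(\gamma^2\phi^2-c^2)\big)$. Direct substitution now yields

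$$N^2=a^2+\rho^2,\qquad \gamma a-cN=h,\qquad a'=\nu_0\Big(\gamma-\frac{ca}N\Big),\qquad(\rho^2)'=1-\frac{2c\nu_0\rho^2}N.\tag{10}$$

Since $0\le2\log\phi\le\phi^2-1$, we have $D(\phi^2-1)\le D^2s/h^2\le\gamma^2\phi^2$. It follows that

$$\rho^2\le s,\qquad 0\le a-\frac h\Gamma\le\frac{\sqrt s}\Gamma,\qquad \max(h,\sqrt s)\le N\le C(h+\sqrt s),\qquad\nu_0\le\frac1{2\Gamma^2\sqrt s}.\tag{11}$$

**The reference path.** Realize the noise as $-\eta b^j=W(j+1)-W(j)$, where $W$ is a Brownian motion with $\mathbb E\|W(t)\|^2=R^2t/T$. Let $T_1=C_1\varepsilon T$ with $C_1=(2\Gamma^2\eta\kappa)^{-2}$. By the assumption on $\varepsilon$, we may take $T_1<T$. We build a path $Z(t)=a_tu+\xi(t)$ in two stages.

For $0\le t<T_1$, put $t_0=1/(\eta\kappa p\Gamma^2)$ and

$$h_t=\log(1+t/t_0),\qquad a_t=N_t=h_t/\Gamma,\qquad\rho_t=0,\qquad \xi(t)=0,\qquad\nu_t=\frac1{\Gamma^2(t+t_0)}.$$

For $T_1\le t\le T$, put $h_t=h$. Let $a_t,\rho_t,N_t$ be the values of the curve at $s=R^2t/T$, and let $\nu_t=(R^2/T)\nu_0(s)$. Start from an independent $\xi(T_1)\sim\mathcal N(0,\rho_{T_1}^2I_d/d)$ and solve

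$$d\xi=-\frac{c\nu_t}{N_t}\,\xi\,dt+dW.$$

By (10), $\xi(t)\sim\mathcal N(0,\rho_t^2I_d/d)$ for all $t$. In both stages, $\gamma a_t-cN_t=h_t$ and $Z$ has drift

$$\tilde P(t)=\nu_t\big(\gamma u-cZ(t)/N_t\big),\qquad\|\tilde P(t)\|_{L^2}\le2\nu_t.$$

**Properties of the reference path.** We need three facts.

First, the jump at $T_1$ is small. We have

$$\big|\log(1+T_1/t_0)-h\big|\le C+\log\frac1{\varepsilon p}\le C\varepsilon S.$$

Applying (11) at $s=C_1\varepsilon R^2$ gives

$$\|Z(T_1)-Z(T_1-)\|_{L^2}\le C\sqrt\varepsilon\,S.\tag{12}$$

Second, integration and (11) give

$$a_t\le CS,\qquad\int_0^T\nu_t\,dt\le CS,\qquad\int_0^T\eta e^{-h_t-B}\,dt\le C.\tag{13}$$

In the last integral, the first stage contributes $\eta t_0e^{-B}\log(1+T_1/t_0)\le C$ and the second at most $\eta$.

Third,

$$\nu_t\le\eta\kappa p\,\min(1,e^{B-h_t}).\tag{14}$$

In the first stage, $\nu_t=\eta\kappa p\,e^{-h_t}$. In the second, (11) and the choice of $C_1$ give $\nu_t\le\eta\kappa R/(T\sqrt\varepsilon)$. Then (14) follows from $R/(T\sqrt\varepsilon)\le p$ and $R/\sqrt\varepsilon\le S\sqrt{2S}\le pe^B$.

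**Comparing the weights.** Fix $t\in(0,T)$, and evaluate $\alpha_i$, $F$ and $m_i$ at $\theta=\theta^j$, where $j=\lfloor t\rfloor$. Write $\bar z_p=\sum_i q_iz_i$ with $q_i\le1/(pn)$, and take $\alpha_i^*=\nu_tq_i$. We claim that

$$\sum_i(\alpha_i-\alpha_i^*)(m_i-h_t)\le(\alpha+\nu_t)B+\eta e^{-h_t-B}.\tag{15}$$

If $m_i\ge h_t$, then by (9) the $i$-th term is at most

$$\alpha_iB+\frac\eta ne^{-m_i}(m_i-h_t-B)_+\le\alpha_iB+\frac\eta ne^{-h_t-B}.$$

If $m_i<h_t$, the term is positive only when $\alpha_i<\alpha_i^*$, which implies $w_i<\nu_t/(\eta p)$. By (9) and (14), this forces $m_i>h_t-B$, so the term is at most $\alpha_i^*B$. Summing over $i$ proves (15).

We will apply (7) with $v=a_tu$ and $N=N_t$. Then $m_i^*=h_t+a_t(z_i^Tu-\gamma)\ge h_t$. Replacing $h_t$ by $m_i^*$ in (15) therefore adds at most

$$\nu_ta_t(\bar z_p^Tu-\gamma)\le\nu_ta_t(\gamma_p-\gamma)\le C\nu_t\varepsilon S.\tag{16}$$

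The drift $P$ in (7) differs from $\tilde P$ by $\nu_t(\bar z_p-\gamma u)$. Since $\bar z_p^Tu\ge\gamma$,

$$\|\bar z_p-\gamma u\|^2\le\gamma_p^2-\gamma^2\le2\varepsilon.\tag{17}$$

**Summing the errors.** Interpolate the iterates by

$$\theta(t)=\theta^j+(t-j)F+W(t)-W(j).$$

Put $e(t)=\theta(t)-Z(t)$ and $\mathcal E=\sup_{t\le T}\|e(t)\|_{L^2}$, which is finite. The noise cancels in $e$ during the second stage. So for almost every $t$,

$$\frac d{dt}\mathbb E\|e(t)\|^2=2\,\mathbb E\langle F-\tilde P,e(t)\rangle+\frac{R^2}T\mathbf 1\{t<T_1\}.$$

We have $\|\theta(t)-\theta^j\|_{L^2}\le2\eta+R/\sqrt T\le C\varepsilon S$, and $W(t)-W(j)$ is independent of $F$. Replacing $e(t)$ by $\theta^j-Z(t)$ in the inner product thus costs at most $C\varepsilon S(\mathbb E\alpha+\nu_t)$. Also, $\|\theta^j-Z(t)\|_{L^2}\le\mathcal E+C\varepsilon S$.

By (8), and because $\rho_t\le\min(N_t,R)$ and $\iota\le\varepsilon$,

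$$\mathbb E[(\alpha+\nu_t)Q]\le C\varepsilon S\big(\mathbb E\alpha+\nu_t+1/T\big),\qquad\|Q/N_t\|_{L^2}\le C\varepsilon.$$

Combining these estimates with (7) and (15)–(17) gives

$$\mathbb E\langle F-\tilde P,e(t)\rangle\le C\varepsilon S\big(\mathbb E\alpha+\nu_t+1/T\big)+C\sqrt\varepsilon\,\nu_t\mathcal E+\eta e^{-h_t-B}.\tag{18}$$

It remains to bound the total weight. Since $\langle F,u\rangle\ge\Gamma\alpha$ at every step,

$$\Gamma\int_0^T\mathbb E\alpha\,dt\le\mathbb E\langle\theta^T,u\rangle\le CS+\mathcal E.$$

Now integrate (18) from $e(0)=0$. Use (13), the jump bound (12), and $R^2T_1/T\le C\varepsilon S^2$. This gives

$$\mathcal E^2\le C\varepsilon S^2+C\sqrt\varepsilon\,S\,\mathcal E,$$

and hence $\mathcal E^2\le C\varepsilon S^2$. Writing $\xi(T)=\rho\,\omega$ proves (3).

**Margins.** At time $T$, we have $N\ge S/2$ by (11), and $a/N=\chi$. Moreover,

$$\|\hat\theta^T-Z(T)/N\|\le\big(2\|e(T)\|+Q\big)/N,$$

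and the right side has $L^2$ norm at most $C\sqrt\varepsilon$. The quantity $\min_iz_i^TZ(T)/N$ is within $Q/N$ of $\chi\gamma$. For fixed $z$, the difference $z^TZ(T)/N-\chi z^Tu$ has $L^2$ norm at most $d^{-1/2}$. These three facts prove (4). ∎

## C Budgets above the margin

We prove Theorem 2. Clipping is inactive, so $w_i=1/(1+e^{m_i})$. For $w=1/(1+e^m)$, we use the identity

$$\log(1+e^{-m})=H(w)-wm,\tag{19}$$

where $H(w)\in[0,\log2]$ is the binary entropy.

The definition of $\psi$ gives $c\ge\psi$ and $L_a(\theta)\ge\psi\|\theta\|$. It also shows that, at every $\theta$, at least a fraction $\psi/2$ of the examples have $m_i\le0$. Hence $\alpha\ge\eta\psi/4$ at every step.

**The minimizer.** We have $J\ge\psi\sqrt{\|v\|^2+\rho^2}-\frac\tau2\log\rho$, so a minimizer exists. The function $J$ is strictly convex: the barrier is strictly convex in $\rho$, and for fixed $\rho>0$ the norm is strictly convex in $v$.

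At the minimizer, put $m_i^*=z_i^Tv-cN$, $w_i^*=1/(1+e^{m_i^*})$ and $\bar w=\frac1n\sum_iw_i^*$. Stationarity reads

$$\frac1n\sum_iw_i^*\Big(z_i-\frac{cv}N\Big)=0,\qquad\frac{c\bar w\rho^2}N=\frac\tau2.\tag{20}$$

The second equation gives $N\ge\tau/2$. Together, the two equations give $-\frac1n\sum_iw_i^*m_i^*=\tau/2$. By (19), this implies $\psi N\le\tau/2+\log2$.

**The norm of the iterates.** Expanding $\mathbb E\|\theta^{t+1}\|^2$, using (19) and $\|F\|\le2\eta$, and summing over $t$ gives

$$\frac1T\sum_{t<T}\mathbb EL_a(\theta^t)=\frac\tau2-\frac{\mathbb E\|\theta^T\|^2}{2\eta T}+r,\qquad0\le r\le\log2+2\eta.\tag{21}$$

The assumption $\varepsilon'\le1$ implies $\eta\le N$ and $\iota\le1$. Therefore

$$\frac1T\sum_{t<T}\mathbb E\|\theta^t\|\le C(1+N),\qquad\|\theta^t\|_{L^2}\le2\eta T+\sqrt{\eta\tau T}\le C(\eta T+N).\tag{22}$$

**The reference process.** Let $\beta=\eta c\bar w/N\le1$, and let $\xi^{t+1}=(1-\beta)\xi^t-\eta b^t$ start from an independent draw of its stationary law. By (20), $2\beta\rho^2=\eta\tau$. Hence $\xi^t=\tilde\rho\,\omega^t$, where

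$$\omega^t\sim\mathcal N(0,I_d/d),\qquad\tilde\rho^2=\frac{\rho^2}{1-\beta/2},\qquad0\le\tilde\rho-\rho\le\eta.$$

By (20), the process $Z^t=v+\xi^t$ has drift $-\beta\xi^t$ equal to the vector $P$ of (7), with $\alpha_i^*=\eta w_i^*/n$.

Replacing $N$ by $\sqrt{\|v\|^2+\tilde\rho^2}$ changes $Q$ by at most $\eta$. So (8) gives $\|Q_t\|_{L^2}\le C(N\iota+\eta)$. Combining (8) with (22), we also get

$$\frac1T\sum_{t<T}\mathbb E\Big[Q_t\Big(2+\frac{\|\theta^t-Z^t\|}N\Big)\Big]\le C(1+N)\Big(\iota+\frac\eta N\Big).\tag{23}$$

**Contraction of the angle.** Let $e^t=\theta^t-Z^t$. Then $e^{t+1}=e^t+F-P$ and $\mathbb E\|F-P\|^2\le C\eta^2$. The first sum in (7) is nonpositive, because $1/(1+e^m)$ is decreasing in $m$. We keep the second term, expand $\|e^{t+1}\|^2$, and sum over $t$. Using (23) and $\mathbb E\|e^0\|^2\le2N^2$, we obtain

$$\frac{\mathbb E\|e^T\|^2}{2\eta T}+\frac{\psi^2}{4T}\sum_{t<T}\mathbb E\big(\|Z^t\|-\langle\hat\theta^t,Z^t\rangle\big)\le CN\varepsilon'.\tag{24}$$

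Finally,

$$\|Z^t\|-\langle\hat\theta^t,Z^t\rangle\ge\frac{\|Z^t\|}2\|\hat\theta^t-\hat Z^t\|^2\ge\frac N2\|\hat\theta^t-\hat Z^t\|^2-2Q_t,$$

$$\Big\|\hat Z^t-\frac{v+\rho\,\omega^t}N\Big\|\le\frac{Q_t+\eta\|\omega^t\|}N.$$

With (24), these inequalities prove the bound on directions. Inequality (24) also gives $\mathbb E\|\theta^T\|^2/(\eta T)\le CN\varepsilon'$. Substituting this into (21), and using $\eta\le N\varepsilon'$, proves the bound on the loss.

**The limit $\tau\to\infty$.** Up to an additive constant, $J(\tau v,\tau\rho)/\tau$ is uniformly within $(\log2)/\tau$ of

$$J_\infty(v,\rho)=\frac1n\sum_i(cN-z_i^Tv)_+-\frac12\log\rho,\qquad N=\sqrt{\|v\|^2+\rho^2}.$$

The function $J_\infty$ has compact sublevel sets. It therefore suffices to show that it has a unique minimizer, and that $v/N=\bar z_{p^\star}/c$ there.

Let $w$ maximize

$$\Big(\frac cn\sum_iw_i\Big)^2-\Big\|\frac1n\sum_iw_iz_i\Big\|^2\qquad\text{over }w\in[0,1]^n.$$

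The maximum is positive because $c>\gamma$, and it equals the maximum in (6). With $p=\frac1n\sum_iw_i$, we have $\frac1n\sum_iw_iz_i=p\bar z_p$ and $\gamma_p<c$. The first-order conditions give

$$w_i=1\ \text{ if }z_i^T\bar z_p<c^2,\qquad w_i=0\ \text{ if }z_i^T\bar z_p>c^2.\tag{25}$$

Since $x_+\ge w_ix$ for all $x$,

$$J_\infty(v,\rho)\ge p\,(cN-\bar z_p^Tv)-\tfrac12\log\rho.$$

The right side is strictly convex. Its minimizer satisfies

$$\frac vN=\frac{\bar z_p}c,\qquad N=\frac c{2p(c^2-\gamma_p^2)}.$$

At this point, (25) makes the inequality an equality, so it is also the unique minimizer of $J_\infty$. The minimizer determines $p$, so the maximizer $p^\star$ in (6) is unique.

Condition (25) also shows that $p^\star$ lies between the fraction of examples with $z_i^T\bar z_{p^\star}/c<c$ and the fraction with $z_i^T\bar z_{p^\star}/c\le c$, as stated in Section 2. ∎
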